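# IMPLICIT AND EXPLICIT VISCOSITY METHODS WITHOUT CONTRACTIVITY FOR HIERARCHICAL VARIATIONAL INEQUALITIES ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study viscosity methods for a hierarchical variational inequality on a finite dimensional Hadamard manifold. The constraint set is the zero set of a monotone vector field with everywhere defined resolvents, and the viscosity mapping $f$ is only nonexpansive. The parameters of the explicit method satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/\lambda_n^2\to0$. We prove that this method converges to a solution, for all initial points and all fields for which a solution exists, if and only if $f$ never carries the endpoints of a side of a flat rectangle to the adjacent vertices on the opposite side. Thus every nonexpansive $f$ may be used exactly when the manifold has no flat rectangle, for instance under negative curvature. The same condition governs the existence of convergent implicit paths. If it holds and the problem has no solution, the iterates tend to infinity, and they converge to a boundary point when the curvature has a negative upper bound.

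**Key Words and Phrases:** Hierarchical variational inequality problems, viscosity methods, nonexpansive mappings, monotone vector fields, Hadamard manifolds, flat rectangles.

**2020 Mathematics Subject Classification:** 47J25, 47J20, 47H09, 49J40, 58C30.

## 1. Introduction

In a hierarchical variational inequality problem, the constraint set is known only as the solution set of another problem. Moudafi's viscosity method [17] treats such problems by mixing an iteration for the lower problem with a vanishing multiple of a contraction $f$. It was carried to Hadamard manifolds in [1, 2], among other works. Ansari, Babu and Zeeshan [2] considered the zeros of a monotone vector field $A$ and the iteration
$$x_{n+1}=J^A_{\lambda_n}\big(\exp_{x_n}\alpha_n\exp_{x_n}^{-1}f(x_n)\big).\tag{1.1}$$
Their main theorem [2, Theorem 5.2] gives convergence when $f$ is a weak contraction, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf\lambda_n>0$, and both $|\alpha_n-\alpha_{n-1}|$ and $|\lambda_n-\lambda_{n-1}|$ are $o(\alpha_n)$. They also treated two implicit methods and an inexact method.

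Conditions on successive differences are known to be unnecessary for closely related methods with constant $f$, even in Hadamard spaces; see Sipoş [23] and Chaipunya and Kohsaka [10]. Suzuki [25] and Kohlenbach and Pinto [14] showed how to pass from constant mappings to generalized contractions. All these results need some form of contractivity.

Merely nonexpansive $f$, and more general monotone upper levels, have been studied in linear spaces; see [18, 26]. In finite dimensions and under boundedness assumptions, Ogura and Yamada [20], Cabot [8] and Solodov [24] proved for related methods that the distance from the iterates to the solution set tends to zero. Convergence to a point is usually obtained from an error bound, or from a summability condition that ties the parameters to the lower problem, as in [3, 8] and the recent work [6]. Regularization paths can also fail to converge [11, 13].

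Our aim is to determine exactly which nonexpansive mappings can replace the weak contraction in (1.1). We call $f$ *rectangle-free* if no points $p,q,f(q),f(p)$ are the consecutive vertices of a flat rectangle. Let the manifold be finite dimensional, let $A$ have a zero and everywhere defined resolvents, and let $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/\lambda_n^2\to0$. We prove the following for nonexpansive $f$.

(a) If $f$ is rectangle-free, then (1.1) converges to a solution whenever one exists. Otherwise it tends to infinity, and it converges to a boundary point if the curvature has a negative upper bound (Theorem 5.5).

(b) If $f$ is not rectangle-free, there is a solvable problem for which (1.1) diverges from every initial point and all implicit paths diverge (Theorems 6.2 and 6.3).

In particular, under negative curvature the contractivity hypothesis of [2] can be replaced by nonexpansiveness and solvability. No error bound, boundedness or uniqueness assumption is needed. By (b), this is false in the Euclidean plane. Our proofs use local compactness, so they do not cover the infinite dimensional settings of [10, 14, 23].

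Section 2 collects the tools, and Section 3 states the problem and describes its solution set. Sections 4 and 5 treat the implicit and explicit methods. Section 6 proves the converse results, and Section 7 gives examples.

## 2. Preliminaries

**2.1. Tools from manifolds.** Throughout, $\mathbb M$ is a finite dimensional Hadamard manifold, $B[x,r]$ is a closed ball, and "convex" means geodesic convex. The standard facts below can be found in [4, 7, 22].

Closed balls are compact. The maps $(x,y)\mapsto\exp_x^{-1}y$ and $d^2$ are smooth, and the gradient of $\frac12d^2(\cdot,y)$ at $x$ is $-\exp_x^{-1}y$. The function $\frac12d^2(\cdot,y)$ is strongly convex with modulus $1$. For geodesics $\gamma_1,\gamma_2$, the function $t\mapsto d(\gamma_1(t),\gamma_2(t))$ is convex. Moreover,
$$\|\exp_x^{-1}y-\exp_x^{-1}z\|\le d(y,z),\tag{2.1}$$
and therefore
$$\langle\exp_x^{-1}y,\exp_x^{-1}z\rangle\le0\quad\Longrightarrow\quad d^2(x,y)+d^2(x,z)\le d^2(y,z).\tag{2.2}$$

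Fix $o\in\mathbb M$. The points $\xi$ of the boundary at infinity $\partial\mathbb M$ correspond to the unit vectors $v_\xi\in T_o\mathbb M$. Convergence $p_k\to\xi$ means that $d(o,p_k)\to\infty$ and $\exp_o^{-1}p_k/d(o,p_k)\to v_\xi$. In this case
$$d(x,p_k)-d(o,p_k)\to b_\xi(x),\quad\forall x\in\mathbb M,\tag{2.3}$$
where $b_\xi$ is the Busemann function of $\xi$. It is convex and $C^1$, with $\|\nabla b_\xi\|=1$ and $b_\xi(\exp_x(-\nabla b_\xi(x)))=b_\xi(x)-1$.

**Lemma 2.1.** *Suppose that the sectional curvature has a negative upper bound. If $d(o,x_n)\to\infty$ and $\sup_n b_\xi(x_n)<\infty$, then $x_n\to\xi$.*

*Proof.* Rescale so that the bound is $-1$. Let $r_n=d(o,x_n)$, and let $\theta_n$ be the angle between $\exp_o^{-1}x_n$ and $v_\xi$. Comparison with the hyperbolic plane gives
$$\cosh d(x_n,\exp_otv_\xi)\ge\cosh r_n\cosh t-\sinh r_n\sinh t\cos\theta_n .$$
Multiplying by $2e^{-t}$ and letting $t\to\infty$ yields $e^{b_\xi(x_n)}\ge(1-\cos\theta_n)\sinh r_n$. Hence $\theta_n\to0$. □

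A *flat rectangle* is the image of a distance preserving map $[0,a]\times[0,b]\to\mathbb M$ with $a,b>0$. Its interior is a flat totally geodesic surface, so a manifold of negative sectional curvature contains none. We use the following case of the flat quadrilateral theorem.

**Proposition 2.2.** [7, II.2.11] *A geodesic quadrilateral in $\mathbb M$ with sides of positive length and four right angles bounds a flat rectangle.*

**Lemma 2.3.** *Let $\gamma_1,\gamma_2:[0,1]\to\mathbb M$ be geodesics, possibly constant, such that $d(\gamma_1(t),\gamma_2(t))$ is a positive constant. Put $p=\gamma_1(0)$ and $q=\gamma_2(0)$. Then:*

(a) $\|\dot\gamma_1(0)\|=\|\dot\gamma_2(0)\|$.

(b) $\langle\dot\gamma_1(0),\mathrm D(\exp_p^{-1})_q\,u\rangle=\langle\dot\gamma_2(0),u\rangle$ *for all $u\in T_q\mathbb M$.*

(c) *If $\dot\gamma_1(0)$ is nonzero and orthogonal to $\exp_p^{-1}q$, then $p,q,\gamma_2(1),\gamma_1(1)$ are the consecutive vertices of a flat rectangle.*

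*Proof.* Put $\sigma(s,t)=\exp_{\gamma_1(t)}\big(s\exp_{\gamma_1(t)}^{-1}\gamma_2(t)\big)$, $X=\partial_s\sigma$ and $W=\partial_t\sigma$. The energy of $\sigma(\cdot,t)$ does not depend on $t$. Since $\gamma_1,\gamma_2$ are geodesics, the second variation formula has no boundary terms and reads
$$0=\int_0^1\big(\|\nabla_sW\|^2-\sec(X,W)\,\|X\wedge W\|^2\big)\,ds .$$
The curvature is nonpositive, so $\nabla_tX=\nabla_sW=\mathbf 0$ everywhere. This gives (a).

For (b), let $w=\mathrm D(\exp_p^{-1})_q\,u$. The Jacobi field $Y$ along $\sigma(\cdot,0)$ with $Y(0)=\mathbf 0$ and $Y'(0)=w$ satisfies $Y(1)=u$. Since $W(\cdot,0)$ is also a Jacobi field, $\langle Y',W\rangle-\langle Y,W'\rangle$ is constant. As $W'=\mathbf 0$, we get $\frac{d}{ds}\langle Y,W\rangle=\langle w,\dot\gamma_1(0)\rangle$. Integration over $[0,1]$ proves (b).

For (c), the fields $X$ and $W$ are both parallel along each $\sigma(\cdot,t)$ and along $\gamma_1$. Hence $\langle X,W\rangle$ is constant on $[0,1]^2$, and it vanishes at $(0,0)$. All four angles are therefore right angles, and Proposition 2.2 applies. □

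**2.2. Tools from nonlinear analysis.** Let $C\subseteq\mathbb M$ be nonempty, closed and convex. The function $d(\cdot,C)$ is convex, and the metric projection $P_C$ is nonexpansive. A point $y\in C$ equals $P_Cx$ if and only if $\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle\le0$ for all $z\in C$.

The fixed point set of a nonexpansive self-mapping of $\mathbb M$ is closed and convex. By Brouwer's theorem, it is nonempty if the mapping has bounded range.

A mapping $f$ is a *weak contraction* if $d(f(x),f(y))\le d(x,y)-\psi(d(x,y))$ for all $x,y$, where $\psi:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, unbounded and vanishes exactly at $0$. A weak contraction of a complete metric space has exactly one fixed point [21].

**Definition 2.4.** A nonexpansive mapping $f:\mathbb M\to\mathbb M$ is *rectangle-free* if there are no $p,q\in\mathbb M$ such that $p,q,f(q),f(p)$ are the consecutive vertices of a flat rectangle.

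**Remark 2.5.** Opposite sides of a rectangle have equal length. Hence every mapping that strictly decreases positive distances is rectangle-free, and this includes all weak contractions. If $\mathbb M$ has no flat rectangle, every nonexpansive mapping is rectangle-free, including all isometries and metric projections.

## 3. Formulation of the Problems

A set-valued vector field $A:\mathbb M\rightrightarrows T\mathbb M$ is *monotone* if
$$\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le0\quad\text{whenever }u\in A(x),\ v\in A(y).$$
For $\lambda>0$, its resolvent $J_\lambda=J^A_\lambda$ is defined by
$$y=J_\lambda x\iff\exp_y^{-1}x\in\lambda A(y).$$
It is single-valued and nonexpansive on its domain, and $\operatorname{Fix}J_\lambda=A^{-1}(\mathbf 0)$ [16].

We call $A$ *admissible* if it is monotone, has a zero, and all its resolvents are defined on the whole of $\mathbb M$. The last requirement makes (1.1) well defined and is tacit in [2].

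From now on, $f:\mathbb M\to\mathbb M$ is nonexpansive. We write
$$V(x)=\exp_x^{-1}f(x),\qquad f_t(x)=\exp_xtV(x),\qquad H(x,y)=\langle V(x),\exp_x^{-1}y\rangle .$$
By convexity of the distance, $f_t$ is nonexpansive for $t\in[0,1]$. For a nonempty closed convex set $C$, put
$$\mathbb S(C,f)=\{p\in C:H(p,x)\le0\ \ \forall x\in C\}=\operatorname{Fix}(P_Cf).$$
This set is closed and convex, and it contains $C\cap\operatorname{Fix}f$. It is nonempty and compact if $C$ or $f(\mathbb M)$ is bounded.

For admissible $A$, the hierarchical variational inequality problem (HVIP) is:
$$\text{find }\bar x\in A^{-1}(\mathbf 0)\text{ with }\langle\exp_{\bar x}^{-1}f(\bar x),\exp_{\bar x}^{-1}x\rangle\le0,\quad\forall x\in A^{-1}(\mathbf 0).\tag{3.1}$$
Whenever $A$ is given, we write $C=A^{-1}(\mathbf 0)$. The solution set of (3.1) is then $\mathbb S=\mathbb S(C,f)$.

The inequality in part (a) below is due to Németh [19]. Part (b) is a Riemannian form of a known property of paramonotone operators [9].

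**Proposition 3.1.** *Let $C$ be nonempty, closed and convex, and let $\mathbb S=\mathbb S(C,f)$.*

(a) *For all $x,y\in\mathbb M$ we have $H(x,y)+H(y,x)\ge0$. If equality holds, then $d(f_t(x),f_t(y))=d(x,y)$ for all $t\in[0,1]$.*

(b) *If $p\in\mathbb S$ and $x\in C\setminus\mathbb S$, then $H(x,p)>0$.*

(c) *If $p,q\in\mathbb S$, then $\|V(p)\|=\|V(q)\|$ and*
$$\langle V(p),\mathrm D(\exp_p^{-1})_q\,u\rangle=\langle V(q),u\rangle,\quad\forall u\in T_q\mathbb M.\tag{3.2}$$
*In particular, $\mathbb S=C\cap\operatorname{Fix}f$ whenever the latter set is nonempty.*

(d) *If $f$ is rectangle-free and $\mathbb S\neq\emptyset$, then $\mathbb S$ is a singleton or $C\cap\operatorname{Fix}f\ne\emptyset$.*

*Proof.* (a) The function $E(t)=\frac12d^2(f_t(x),f_t(y))$ is convex and satisfies $E(t)\le E(0)$ on $[0,1]$. Hence $E'(0)\le0$, and $E'(0)=0$ forces $E$ to be constant. Finally, $E'(0)=-H(x,y)-H(y,x)$.

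(b) By (a), $H(x,p)\ge-H(p,x)\ge0$. Suppose that $H(x,p)=0$. Then $H(p,x)=0$, and by (a), Lemma 2.3 applies to the geodesics $t\mapsto f_t(p)$ and $t\mapsto f_t(x)$.

Let $y\in C$ and $u=\exp_x^{-1}y$. The function $r\mapsto H(p,\exp_xru)$ is nonpositive on $[0,1]$ and vanishes at $0$. Its derivative at $0$ is therefore nonpositive, and Lemma 2.3(b) gives
$$0\ge\langle V(p),\mathrm D(\exp_p^{-1})_x\,u\rangle=\langle V(x),u\rangle=H(x,y).$$
Thus $x\in\mathbb S$, a contradiction.

(c), (d) The case $p=q$ of (c) is trivial. If $p\ne q$ lie in $\mathbb S$, then $H(p,q)$ and $H(q,p)$ are nonpositive, so both vanish by (a). Lemma 2.3(a),(b) now gives (c). If also $V(p)\neq\mathbf 0$, then Lemma 2.3(c) shows that $f$ is not rectangle-free. This proves (d). □

For admissible $A$, $\alpha\in[0,1]$ and $\lambda>0$, put
$$T_{\alpha,\lambda}=J_\lambda f_\alpha,\qquad\rho(x)=d(x,J_1x),\qquad m(\lambda)=\min\{1,\lambda^2\}.$$
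The mapping $T_{\alpha,\lambda}$ is nonexpansive. The function $\rho$ is $2$-Lipschitz and vanishes exactly on $C$. For $p\in C$ we have $d(T_{\alpha,\lambda}p,p)\le d(f_\alpha(p),p)$, so
$$d(T_{\alpha,\lambda}x,p)\le d(x,p)+\alpha\|V(p)\|,\quad\forall x\in\mathbb M.\tag{3.3}$$

**Lemma 3.2.** *Let $A$ be admissible and let $K\subseteq\mathbb M$ be compact.*

(a) *There is $L>0$ such that, for all $x\in K$, $p\in K\cap C$, $\alpha\in[0,1]$ and $\lambda>0$,*
$$d^2(T_{\alpha,\lambda}x,p)\le d^2(x,p)-2\alpha H(x,p)-\tfrac18m(\lambda)\rho^2(x)+L\alpha^2.\tag{3.4}$$

(b) *If $g:K\to\mathbb R$ is continuous and positive on $K\cap C$, then $g+k\rho^2\ge1/k$ on $K$ for some $k\in\mathbb N$.*

*Proof.* (a) Let $z=f_\alpha(x)$, $y=J_\lambda z$ and $v=\lambda^{-1}\exp_y^{-1}z\in A(y)$. Since $V(K)$ is compact, Taylor's formula gives
$$d^2(z,p)\le d^2(x,p)-2\alpha H(x,p)+L_0\alpha^2,$$
where $L_0$ does not depend on $x$, $p$ or $\alpha$. Monotonicity gives $\langle v,\exp_y^{-1}p\rangle\le0$, so by (2.2),
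$$d^2(y,p)\le d^2(z,p)-d^2(y,z).$$
Since $y=J_1(\exp_yv)$, we have $d(y,J_1z)\le d(\exp_yv,z)=|\lambda^{-1}-1|\,d(y,z)$. Hence $\rho(z)\le(1+|\lambda^{-1}-1|)\,d(y,z)$. Also $\rho(x)\le\rho(z)+2\alpha\|V(x)\|$. Therefore
$$d^2(y,z)\ge\tfrac14m(\lambda)\rho^2(z)\ge\tfrac18m(\lambda)\rho^2(x)-\alpha^2\|V(x)\|^2 .$$
The three displayed estimates give (3.4).

(b) The relatively open sets $\{x\in K:g(x)+k\rho^2(x)>1/k\}$ increase with $k$ and cover $K$. By compactness, one of them equals $K$. □

**Special case: bilevel optimization problems.** Let $F:\mathbb M\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, and suppose that it has a minimizer. Then $\partial F$ is admissible, its zero set is $\operatorname{argmin}F$, and its resolvent is
$$\operatorname{Prox}_{\lambda,F}(x)=\operatorname*{argmin}_{y\in\mathbb M}\big\{\lambda F(y)+\tfrac12d^2(x,y)\big\};$$
see [12, 15, 16]. Let $G:\mathbb M\to\mathbb R$ be convex and differentiable. For $A=\partial F$ and $f(x)=\exp_x(-\nabla G(x))$, problem (3.1) is equivalent to
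$$\min\{G(x):x\in\operatorname{argmin}F\}.\tag{3.5}$$

## 4. Implicit Methods

The implicit methods of [2] are
$$y_\lambda=J_\lambda(f(y_\lambda)),\ \ \lambda\to\infty,\qquad\text{and}\qquad x_t=J_\lambda(f_t(x_t)),\ \ t\to0.$$
For $\mu>0$, let
$$\Gamma_\mu=\{x\in\mathbb M:\mu V(x)\in A(x)\}.$$
The two equations say that $y_\lambda\in\Gamma_{1/\lambda}$ and $x_t\in\Gamma_{t/\lambda}$. We therefore treat them together. An *implicit path* is a choice of points $y_\mu\in\Gamma_\mu$ for all small $\mu>0$, considered as $\mu\to0$. Note that $\Gamma_\mu=\operatorname{Fix}T_{\mu,1}$ for $\mu\le1$.

The next estimate takes the place of contractivity.

**Proposition 4.1.** *Let $A$ be admissible, and let $\mathbb S$ be nonempty and bounded. For every $\varepsilon>0$ there are $\delta>0$ and $\tau\in(0,1]$ such that, whenever $0\le\alpha\le\tau m(\lambda)$,*
$$d(T_{\alpha,\lambda}x,\mathbb S)\le\begin{cases}d(x,\mathbb S)-\delta\alpha,&\text{if }d(x,\mathbb S)\ge\varepsilon,\\ 2\varepsilon,&\text{if }d(x,\mathbb S)<\varepsilon.\end{cases}\tag{4.1}$$

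*Proof.* Write $T=T_{\alpha,\lambda}$. The set $\Sigma=\{y:d(y,\mathbb S)=\varepsilon\}$ is compact. By Proposition 3.1(b) and Lemma 3.2(b), there is $k$ with
$$2H(y,P_{\mathbb S}y)+k\rho^2(y)\ge1/k,\quad\forall y\in\Sigma.$$
Take $L$ from Lemma 3.2(a) for $K=\Sigma\cup\mathbb S$, and let $c$ be the constant value of $\|V\|$ on $\mathbb S$. Put
$$\tau=\min\Big\{\frac1{8k},\frac1{2kL},\frac{\varepsilon}{c+1}\Big\},\qquad\delta=\frac1{4k\varepsilon}.$$
For $y\in\Sigma$, inequality (3.4) with $p=P_{\mathbb S}y$ gives
$$d^2(Ty,\mathbb S)\le\varepsilon^2-\frac\alpha k+L\alpha^2\le\varepsilon^2-\frac{\alpha}{2k}.$$
Hence $d(Ty,\mathbb S)\le\varepsilon-\delta\alpha$.

Now let $d(x,\mathbb S)\ge\varepsilon$. The geodesic from $P_{\mathbb S}x$ to $x$ contains a point $y\in\Sigma$ with $d(x,y)=d(x,\mathbb S)-\varepsilon$. Since $T$ is nonexpansive,
$$d(Tx,\mathbb S)\le d(x,y)+d(Ty,\mathbb S)\le d(x,\mathbb S)-\delta\alpha .$$
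If $d(x,\mathbb S)<\varepsilon$, then (3.3) gives $d(Tx,\mathbb S)\le\varepsilon+c\alpha\le2\varepsilon$. □

**Theorem 4.2.** *Let $A$ be admissible and let $f$ be nonexpansive.*

(a) *If $\mathbb S$ is nonempty and bounded, then $\Gamma_\mu\ne\emptyset$ for small $\mu$, and $\sup_{y\in\Gamma_\mu}d(y,\mathbb S)\to0$ as $\mu\to0$.*

(b) *If $C\cap\operatorname{Fix}f\neq\emptyset$, then $\Gamma_\mu=\mathbb S$ for all $\mu>0$.*

(c) *If $f$ is rectangle-free and $\mathbb S\ne\emptyset$, then implicit paths exist. Either all of them converge to the unique solution of (3.1), or $\Gamma_\mu=\mathbb S$ for all $\mu>0$.*

*Proof.* (a) Given $\varepsilon>0$, let $0<\mu\le\tau$ with $\tau$ as in Proposition 4.1. By (4.1), $T_{\mu,1}$ maps the compact convex set $N=\{x:d(x,\mathbb S)\le2\varepsilon\}$ into itself. Hence $T_{\mu,1}P_N$ has a fixed point. This point lies in $N$, so it belongs to $\Gamma_\mu$. Again by (4.1), every fixed point of $T_{\mu,1}$ is at distance less than $\varepsilon$ from $\mathbb S$.

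(b) By Proposition 3.1(c), $\mathbb S=C\cap\operatorname{Fix}f\subseteq\Gamma_\mu$. Let $p\in\mathbb S$ and $x\in\Gamma_\mu$ with $x\ne p$. Monotonicity of $A$ gives $H(x,p)\le0$, while $H(p,x)=0$. Proposition 3.1(a) and Lemma 2.3(a) then give $\|V(x)\|=\|V(p)\|=0$. Thus $f(x)=x$ and $\mathbf 0\in A(x)$.

(c) This follows from (a), (b) and Proposition 3.1(d). □

## 5. Explicit Methods

**Algorithm 5.1.** Starting from any $x_1\in\mathbb M$, set
$$x_{n+1}=T_nx_n,\qquad T_n=T_{\alpha_n,\lambda_n},$$
where $\alpha_n\in[0,1]$ and $\lambda_n>0$ satisfy

(i) $\alpha_n\to0$;

(ii) $\sum_{n=1}^\infty\alpha_n=\infty$;

(iii) $\alpha_n/\lambda_n^2\to0$.

This is iteration (1.1). Condition (iii) follows from (i) if $\inf\lambda_n>0$. Together, (i) and (iii) say that $\alpha_n/m(\lambda_n)\to0$.

We begin with a manifold counterpart of the distance results in [8, 20, 24]. It allows inexact steps.

**Proposition 5.2.** *Let $A$ be admissible, let $\mathbb S$ be nonempty and bounded, and assume (i)–(iii). Let $0\le\eta_n\to0$. If $d(x_{n+1},T_nx_n)\le\eta_n\alpha_n$ for all $n$, then $d(x_n,\mathbb S)\to0$. The convergence is uniform for $x_1$ in a bounded set.*

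*Proof.* Put $r_n=d(x_n,\mathbb S)$ and fix $\varepsilon>0$. By Proposition 4.1, there are $\delta>0$ and $N$, independent of $x_1$, such that
$$r_{n+1}\le\max\{3\varepsilon,\ r_n-\tfrac\delta2\alpha_n\},\quad\forall n\ge N.$$
By induction,
$$r_n\le\max\Big\{3\varepsilon,\ r_N-\frac\delta2\sum_{j=N}^{n-1}\alpha_j\Big\},\quad\forall n\ge N.$$
By (3.3), $r_N$ is bounded when $x_1$ ranges over a bounded set. The assertion now follows from (ii). □

**Proposition 5.3.** *Let $A$ be admissible. If $\mathbb S$ is a singleton or $C\cap\operatorname{Fix}f\ne\emptyset$, then Algorithm 5.1 converges to a point of $\mathbb S$.*

*Proof.* The first case is contained in Proposition 5.2. In the second case, $\mathbb S=C\cap\operatorname{Fix}f$ is fixed pointwise by every $T_n$. Hence $d(x_n,p)$ is nonincreasing for each $p\in\mathbb S$, and $\{x_n\}$ is bounded.

Choose a closed ball $B$ containing all $f(x_n)$, and put $\tilde f=P_Bf$. Then $\{x_n\}$ is also generated by Algorithm 5.1 for $\tilde f$, and $\mathbb S(C,\tilde f)$ is nonempty and compact. Let $\bar x$ be a cluster point of $\{x_n\}$. Proposition 5.2 gives $\bar x\in\mathbb S(C,\tilde f)$. Since $f(\bar x)\in B$, we have $\tilde f(\bar x)=f(\bar x)$, so $\bar x\in\mathbb S$. The nonincreasing sequence $d(x_n,\bar x)$ therefore tends to $0$. □

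For problems without a solution we need a lemma of Wolff type. Its first part adapts the classical horoball argument, as used by Beardon [5].

**Lemma 5.4.** *Let $C$ be nonempty, closed and convex, with $\mathbb S(C,f)=\emptyset$. There is $\xi\in\partial\mathbb M$ such that $b=b_\xi$ has the following properties.*

(a) *$b\circ f_t\le b$ for all $t\in[0,1]$, and $b\circ J\le b$ for every nonexpansive $J:\mathbb M\to\mathbb M$ that fixes $C$ pointwise.*

(b) *If $f$ is rectangle-free, then $\langle\nabla b(x),V(x)\rangle<0$ for all $x\in C$.*

*Proof.* (a) Fix $o\in C$ and choose $p_k\in\mathbb S(C\cap B[o,k],f)$. If $d(o,p_k)<k$, every geodesic from $p_k$ to a point of $C$ starts inside $C\cap B[o,k]$, and so $p_k\in\mathbb S(C,f)$. This is excluded, so $d(o,p_k)=k$.

Since $H(p_k,o)\le0$, implication (2.2) and nonexpansiveness give
$$k^2+d^2(p_k,f(p_k))\le d^2(o,f(p_k))\le\big(k+d(o,f(o))\big)^2 .$$
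Thus $d(o,f(p_k))\ge k$ and $d(p_k,f(p_k))=O(\sqrt k)$. Pass to a subsequence with $p_k\to\xi\in\partial\mathbb M$. By (2.1), $f(p_k)\to\xi$ as well. For every $x\in\mathbb M$,
$$d(f(x),f(p_k))-d(o,f(p_k))\le d(x,p_k)-d(o,p_k).$$
Hence (2.3) gives $b(f(x))\le b(x)$, and convexity gives $b\circ f_t\le b$. Likewise, $d(Jx,p_k)\le d(x,p_k)$ gives $b\circ J\le b$.

(b) By (a), $\langle\nabla b(x),V(x)\rangle\le0$. Suppose that equality holds at some $x\in C$. Convexity and (a) give $b(f_t(x))=b(x)$ for $t\in[0,1]$. With $y=\exp_x(-\nabla b(x))$, we obtain
$$1=d(x,y)\ge d(f_t(x),f_t(y))\ge b(f_t(x))-b(f_t(y))\ge b(x)-b(y)=1.$$
The vector $V(x)$ is orthogonal to $\exp_x^{-1}y$. It is nonzero, because $x\notin\mathbb S(C,f)$. By Lemma 2.3(c), $x,y,f(y),f(x)$ are the consecutive vertices of a flat rectangle, a contradiction. □

**Theorem 5.5.** *Let $A$ be admissible, let $f$ be nonexpansive and rectangle-free, and let $\{x_n\}$ be generated by Algorithm 5.1.*

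(a) *If HVIP (3.1) has a solution, then $\{x_n\}$ converges to a solution.*

(b) *If it has no solution, then $d(x_1,x_n)\to\infty$. If, in addition, the sectional curvature has a negative upper bound, then $\{x_n\}$ converges to a point of $\partial\mathbb M$ that depends only on $f$ and $A^{-1}(\mathbf 0)$.*

*Proof.* (a) Combine Propositions 3.1(d) and 5.3.

(b) Take $o\in C$, $\xi$ and $b$ as in Lemma 5.4. The sequence $b(x_n)$ is nonincreasing. Suppose that, for some $R$, the set $I=\{n:d(o,x_n)\le R\}$ is infinite. Then $b(x_n)$ has a finite limit.

For $n\in I$, let $n'>n$ be the first index with $\sum_{j=n}^{n'-1}\alpha_j\ge1$. This sum is at most $2$. By (3.3), the points $x_n,\dots,x_{n'}$ lie in $K=B[o,R+2\|V(o)\|]$. Summing (3.4) with $p=o$ shows that $\sum_{j=n}^{n'-1}m(\lambda_j)\rho^2(x_j)$ is bounded independently of $n\in I$. Since $\alpha_j/m(\lambda_j)\to0$,
$$\sum_{j=n}^{n'-1}\alpha_j\rho^2(x_j)\to0\quad\text{as }n\to\infty,\ n\in I.\tag{5.1}$$

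Put $g=-\langle\nabla b,V\rangle$. By Lemmas 5.4(b) and 3.2(b), there is $k$ with $g+k\rho^2\ge1/k$ on $K$. Since $b$ is $C^1$ and $\alpha_j\to0$, for all large $j$ with $x_j\in K$ we have
$$b(x_{j+1})\le b(f_{\alpha_j}(x_j))\le b(x_j)-\alpha_jg(x_j)+\frac{\alpha_j}{2k}\le b(x_j)-\frac{\alpha_j}{2k}+k\alpha_j\rho^2(x_j).$$
Summing and using (5.1), we get $b(x_{n'})\le b(x_n)-1/(4k)$ for all large $n\in I$. This contradicts the convergence of $b(x_n)$.

Hence $d(o,x_n)\to\infty$. Under a negative upper curvature bound, Lemma 2.1 gives $x_n\to\xi$, and $\xi$ was chosen using only $C$ and $f$. □

**Remark 5.6.** If $f$ is a weak contraction, then so is $P_Cf$, and $\mathbb S$ is a singleton. Thus Theorem 4.2, Theorem 5.5 and Proposition 5.2 contain Theorems 4.2, 5.2 and 5.6 of [2], respectively. The conditions on successive differences are not needed, and $\lambda_n$ may tend to $0$ subject to (iii).

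Theorem 5.5(a) with $A=\partial F$ gives the following.

**Corollary 5.7.** *Let $F$ and $G$ be as in (3.5), and suppose that (3.5) has a solution. Assume that $x\mapsto\exp_x(-\nabla G(x))$ is nonexpansive and rectangle-free. Under (i)–(iii), the sequence*
$$x_{n+1}=\operatorname{Prox}_{\lambda_n,F}\big(\exp_{x_n}(-\alpha_n\nabla G(x_n))\big)$$
*converges to a solution of (3.5).*

For example, let $G=\frac12d^2(\cdot,D)$ with $D$ nonempty, closed and convex. Then $f=P_D$, which is a weak contraction only if $D$ is a point. On a manifold without flat rectangles, the method converges to a minimizer of $F$ nearest to $D$ whenever one exists.

## 6. Sharpness of the Assumptions

We first show that, when $C$ is compact and contains no fixed point of $f$, a slight enlargement of $C$ can single out any prescribed solution.

**Lemma 6.1.** *Let $C$ be nonempty, compact and convex, with $C\cap\operatorname{Fix}f=\emptyset$. Let $p\in\mathbb S(C,f)$ and $R=1+\operatorname{diam}C$. For $\varepsilon>0$, put*
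$$C^\varepsilon=\{x\in\mathbb M:d(x,C)+\varepsilon d(x,p)\le\varepsilon R\}.$$
*Then $C^\varepsilon$ is compact and convex, contains $C$ in its interior, and lies within distance $\varepsilon R$ of $C$. Moreover,*
$$\sup\{d(z,p):z\in\mathbb S(C^\varepsilon,f)\}\to0\quad\text{as }\varepsilon\to0.$$

*Proof.* Only the last assertion needs proof. Let $\varepsilon_j\to0$ and $z_j\in\mathbb S(C^{\varepsilon_j},f)$ with $z_j\to z$. By compactness, it suffices to show that $z=p$. We have $z\in C$, and $H(z_j,x)\le0$ for all $x\in C$. Hence $z\in\mathbb S(C,f)$.

Put $c=\|V(p)\|>0$, $\nu=V(p)/c$ and
$$q_j=\exp_p\Big(\frac{\varepsilon_jR}{1+\varepsilon_j}\,\nu\Big).$$
Then $q_j\in C^{\varepsilon_j}$, so $H(z_j,q_j)\le0$. By Proposition 3.1(a) and (2.1),
$$-H(z_j,p)\le H(p,z_j)\le H(p,P_Cz_j)+c\,d(z_j,C)\le c\,\varepsilon_j\big(R-d(z_j,p)\big).$$
Adding these inequalities gives
$$\Big\langle V(z_j),\frac{\exp_{z_j}^{-1}q_j-\exp_{z_j}^{-1}p}{\varepsilon_j}\Big\rangle\le c\big(R-d(z_j,p)\big).$$
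Since $(x,y)\mapsto\exp_x^{-1}y$ is smooth, the left side tends to $R\langle V(z),\mathrm D(\exp_z^{-1})_p\,\nu\rangle$. By (3.2), this equals $R\langle V(p),\nu\rangle=Rc$. Therefore $Rc\le c(R-d(z,p))$, and $z=p$. □

The next proof is a gliding hump construction.

**Theorem 6.2.** *Let $C$ be nonempty, compact and convex, and let $f$ be nonexpansive with no fixed point in $C$. Fix parameters satisfying (i)–(iii). There is a convex $1$-Lipschitz function $F:\mathbb M\to[0,\infty)$ with $\operatorname{argmin}F=C$ such that, for $A=\partial F$:*

(a) *for every initial point, the set of cluster points of Algorithm 5.1 is $\mathbb S(C,f)$;*

(b) *the set of cluster points of every implicit path is $\mathbb S(C,f)$.*

*Proof.* We first record a stability estimate. Let $F,\tilde F:\mathbb M\to\mathbb R$ be convex, with $F-\tilde F$ $\beta$-Lipschitz. Then
$$d\big(\operatorname{Prox}_{\lambda,F}(x),\operatorname{Prox}_{\lambda,\tilde F}(x)\big)\le\lambda\beta.\tag{6.1}$$
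Indeed, call these two points $u$ and $v$. Strong convexity gives
$$\lambda F(v)+\tfrac12d^2(x,v)\ge\lambda F(u)+\tfrac12d^2(x,u)+\tfrac12d^2(u,v).$$
The same holds for $\tilde F$ with $u$ and $v$ exchanged. Adding the two inequalities yields $d^2(u,v)\le\lambda\beta\,d(u,v)$.

Let $\mathbb S=\mathbb S(C,f)$. Choose $\{p_k\}\subseteq\mathbb S$ having every point of $\mathbb S$ as a cluster point. By Lemma 6.1, we can choose successively compact convex sets $C_1\supseteq C_2\supseteq\cdots$ such that
$$C\subseteq\operatorname{int}C_k,\qquad\bigcap_kC_k=C,\qquad\mathbb S_k:=\mathbb S(C_k,f)\subseteq B[p_k,1/k].$$

We define numbers $a_k>0$ recursively, starting with $a_1=1/2$. Given $a_1,\dots,a_k$, put
$$F_k=\sum_{j=1}^ka_j\,d(\cdot,C_j),$$
so that $\operatorname{argmin}F_k=C_k$. Let $T^k_{\alpha,\lambda}$ and $x_n^k$ denote the mappings and iterates associated with $\partial F_k$. By Proposition 5.2, there is $N_k\ge k$ such that
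$$d(x^k_{N_k},\mathbb S_k)\le1/k\quad\text{whenever }x_1^k\in B[p_1,k].\tag{6.2}$$
By Proposition 4.1, there are $\mu_k\in(0,1/k]$ and $\delta_k>0$ such that
$$d(T^k_{\mu_k,1}y,y)\ge\delta_k\mu_k\quad\text{whenever }d(y,\mathbb S_k)\ge1/k.\tag{6.3}$$
Choose $a_{k+1}\in(0,a_k/2]$ with
$$2a_{k+1}\sum_{n=1}^{N_k}\lambda_n\le\frac1k\qquad\text{and}\qquad2a_{k+1}<\delta_k\mu_k.$$

Set $F=\sum_{j=1}^\infty a_j\,d(\cdot,C_j)$. This function is convex and $1$-Lipschitz, and it vanishes exactly on $C$. Moreover, $F-F_k$ is $2a_{k+1}$-Lipschitz. By Proposition 5.2 and Theorem 4.2(a), all cluster points in (a) and (b) lie in $\mathbb S$. It remains to show that every point of $\mathbb S$ occurs.

(a) Fix $x_1$, let $k\ge d(x_1,p_1)$, and take $x_1^k=x_1$. Nonexpansiveness and (6.1) give
$$d(x_{n+1},x_{n+1}^k)\le d(x_n,x_n^k)+2a_{k+1}\lambda_n .$$
Hence $d(x_{N_k},x^k_{N_k})\le1/k$, and (6.2) yields $d(x_{N_k},p_k)\le3/k$. The choice of $\{p_k\}$ proves (a).

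(b) Let $y\in\Gamma_{\mu_k}$, so that $y=T_{\mu_k,1}y$. By (6.1), $d(T^k_{\mu_k,1}y,y)\le2a_{k+1}<\delta_k\mu_k$. Then (6.3) gives $d(y,\mathbb S_k)<1/k$, so $d(y,p_k)\le2/k$. Since $\mu_k\to0$, this proves (b). □

Proposition 5.3 and Theorem 6.2 settle the case of a prescribed compact zero set $C$. Algorithm 5.1 converges for every admissible field with zero set $C$ if and only if $\mathbb S(C,f)$ is a singleton or $f$ has a fixed point in $C$. Letting $C$ vary, we obtain the announced characterization.

**Theorem 6.3.** *Fix parameters satisfying (i)–(iii). For a nonexpansive mapping $f:\mathbb M\to\mathbb M$, the following are equivalent.*

(a) *$f$ is rectangle-free.*

(b) *For every admissible $A$ for which (3.1) is solvable, Algorithm 5.1 converges to a solution from every initial point.*

(c) *For every admissible $A$ for which (3.1) is solvable, some implicit path converges to a solution.*

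*Proof.* Theorems 5.5(a) and 4.2(c) show that (a) implies (b) and (c).

Suppose that $p,q,f(q),f(p)$ are the consecutive vertices of a flat rectangle, and let $C$ be the segment from $p$ to $q$. The vectors $V(p)$ and $V(q)$ are nonzero and orthogonal to $C$. Hence $p,q\in\mathbb S(C,f)$, and $C\cap\operatorname{Fix}f=\emptyset$ by Proposition 3.1(c). For the field given by Theorem 6.2, every sequence of iterates and every implicit path clusters at both $p$ and $q$. Thus (b) and (c) fail. □

**Corollary 6.4.** *Assertion (b), or equivalently (c), of Theorem 6.3 holds for every nonexpansive $f$ if and only if $\mathbb M$ contains no flat rectangle.*

*Proof.* Sufficiency follows from Remark 2.5. Conversely, let $\iota:[0,a]\times[0,b]\to\mathbb M$ preserve distances, and let $C=\iota([0,a]\times\{0\})$. Define $f(x)=\iota(s,b)$, where $\iota(s,0)=P_Cx$. Then $f$ is nonexpansive and is not rectangle-free. □

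## 7. Examples

**Example 7.1.** Let $\mathbb M$ be the hyperbolic upper half-plane and let $f(z)=2z$. This is an isometry without fixed points, so no theorem for contractions applies.

Let $C$ be the geodesic $\{|z|=1\}$, or a closed subarc of it containing $i$. Since $V(i)$ is orthogonal to $C$, Proposition 3.1(d) gives $\mathbb S=\{i\}$. For every admissible field with zero set $C$, Algorithm 5.1 and all implicit paths converge to $i$.

If instead $C$ is the imaginary axis, then $\mathbb S=\emptyset$. Starting from $x_1=i$ we get $x_{n+1}=2^{\alpha_n}x_n\to\infty$. By Theorem 5.5(b), the iterates converge to the boundary point $\infty$ from every initial point.

**Example 7.2.** The Euclidean analogue of the first case behaves differently. Let $\mathbb M=\mathbb R^2$, $f(s,t)=(s,t+1)$ and $C=[0,1]\times\{0\}$, so that $\mathbb S=C$. Take $\alpha_n=1/n$ and $\lambda_n=1$, which satisfy all the parameter conditions of [2]. Theorem 6.2 gives a convex Lipschitz function $F$ for which the iterates and the implicit paths cluster at every point of $C$.

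Here $f=\mathrm{id}-\nabla G$ with $G(s,t)=-t$. Thus convexity and differentiability of $G$ do not suffice in [2, Corollaries 4.4 and 5.4]. Those statements must be read with the hypothesis, used in their derivation, that $x\mapsto\exp_x(-\nabla G(x))$ is a weak contraction.

**Example 7.3.** An implicit path can diverge even when $A$ is linear. On $D=[-1,1]\times[0,1]$, define
$$g(s,t)=s-\frac{t^2}{13}\,(s-\sin\ln t)\quad(t>0),\qquad g(s,0)=s.$$
The function $g$ is continuous and takes values in $[-1,1]$. For $0<t\le1$,
$$\|\nabla g\|^2\le\Big(1-\frac{t^2}{13}\Big)^2+\Big(\frac{5t}{13}\Big)^2\le1.$$
Hence $f(x)=(g(P_Dx),1)$ is nonexpansive on $\mathbb R^2$. For $A(s,t)=(0,t)$ we have $\mathbb S=[-1,1]\times\{0\}$, and
$$\Gamma_\mu=\Big\{\Big(\sin\ln\frac{\mu}{1+\mu},\ \frac{\mu}{1+\mu}\Big)\Big\}.$$
This path clusters at every solution as $\mu\to0$.
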